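# The Order of Polynomial Learnability of Bounded Mixed Multinomial Logit Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu [2022] used the Tarski–Seidenberg theorem to argue that identifiable mixtures of $K$ multinomial logits on $m$ items can be learned to accuracy $\epsilon$ from $\mathrm{poly}(1/\epsilon)$ choices. The order of the polynomial was left unknown. We study this order at individual identifiable models, with every slate available and error measured in Wasserstein distance. We work in the class where the item weights of each type lie within a fixed factor $B>1$, and identifiability is relative to this class.

Chapter 2 shows that the worst-case order is exactly $4$ when $K\ge2$ and $m>4K^2$. It also gives upper bounds for all $K$ and $m$.

Chapter 3 constructs an identifiable model on $O(\log K)$ items whose order is $2^{\Omega(K\log\log K/\log K)}$, even if slates are chosen adaptively. For this number of items, the bound is tight up to logarithmic factors in the exponent. Over all $K$, the worst-case order on $m$ items is $2^{2^{\Theta(m)}}$.

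# Chapter 1. Introduction

A mixed multinomial logit (MMNL) model describes a population of several types, each choosing by its own logit rule. A learner offers slates and sees one choice from each new decision maker. If the choice probabilities determine the types, real algebraic geometry implies that $\mathrm{poly}(1/\epsilon)$ choices determine them to accuracy $\epsilon$.

Hu [2022, Chapter 2] developed this approach for a general number $K$ of types. That work expected a cost exponential in $K$, by analogy with Gaussian mixtures, and noted that the order of its polynomial was unknown. We show that the order depends strongly on the balance between types and items. With many items it is a constant. With few items it can be almost exponential in $K$, which makes the number of samples almost doubly exponential.

## 1.1 MMNL Formulation

Fix $B>1$ and let $m\ge2$. A *type* is a vector of item weights in the compact set
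$$V_m=\{v\in[1,B]^m:\ \min_jv_j=1\}.$$
A *model* is a probability measure $\mu$ on $V_m$. It is a *$K$-MNL* if it has at most $K$ atoms. Item $j$ is chosen from a slate $S\ni j$ with probability
$$\mathbb P_\mu(j\mid S)=\int\frac{v_j}{\sum_{l\in S}v_l}\,d\mu(v).$$
Let $d(\mu,\nu)=\max_{S,j}|\mathbb P_\mu(j\mid S)-\mathbb P_\nu(j\mid S)|$. Let $W$ be the 1-Wasserstein distance for the $\ell_\infty$ metric on $V_m$. It measures parameter error without reference to the labels of the types.

**Definition 1.1.** A $K$-MNL $\mu$ is *$K$-identifiable* if $d(\mu,\nu)>0$ for every other $K$-MNL $\nu$. Its *exponent* is
$$e_K(\mu)=\inf\{e>0:\ \exists C\ \text{ such that } W(\mu,\nu)^e\le C\,d(\mu,\nu)\text{ for all $K$-MNL }\nu\}.$$
Let $\Lambda(K,m)$ be the supremum of $e_K(\mu)$ over $K$-identifiable $\mu$.

Proposition 2.1 shows that the order of the sample complexity at $\mu$ is $2e_K(\mu)$.

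Hu assumes that the whole family of $K$-MNL models is identifiable. We assume identifiability only of the model being learned. This change is necessary for large $K$, because the elementary identity (3.2) gives a 6-MNL and a 4-MNL with the same choice probabilities for any $m\ge3$.

## 1.2 Literature Review

Chierichetti et al. [2018], Tang [2020] and Zhang et al. [2022] study identification or learning of two-type models from slates. Oh and Shah [2014] allow more types, under nondegeneracy conditions and with several comparisons per person. The closest work to ours is Hu [2022], which adapts the method of Belkin and Sinha [2015]. Neither of these last two works bounds the order of its polynomial. We know of no earlier lower bound on $\Lambda(K,m)$ that grows with $K$.

A second stream of work concerns rates for general finite mixtures. If the component distributions and their first two derivatives are linearly independent, the exponent is at most 2 [Chen, 1995]. Heinrich and Kahn [2018] distinguish such pointwise rates from uniform ones, and Ho and Nguyen [2019] analyze singular families with slower rates. By (3.2), logit components are not linearly independent, so Chen's theorem does not give our upper bound.

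We borrow several ideas:

- Chains of equations $x_{i-1}=x_i^n$ are the standard source of large Łojasiewicz exponents [Basu and Mohammad-Nezhad, 2024, Example 1]. Sturm [2000] gives a convex version.
- Signed measures with vanishing projections, and their generating polynomials, come from discrete tomography [Hajdu and Tijdeman, 2001].
- Lemma 2.1 is the barycentric spanner of Awerbuch and Kleinberg [2008].

The difficulty here is to hide an exponentially long chain in a logit model from all $2^m$ slates while keeping the model identifiable.

## 1.3 Overview

Chapter 2 proves the upper bounds in Table 1.1, together with the first row. Chapter 3 proves the remaining lower bounds. Constants in the table may depend on $B$.

*Table 1.1: The worst-case exponent*

| Regime | Lower bound on $\Lambda$ | Upper bound on $\Lambda$ |
|---|---|---|
| $m>4K^2$, $K\ge 2$ | $2$ | $2$ |
| $m=\lceil200\log_2K\rceil$ | $2^{\Omega(K\log\log K/\log K)}$ | $2^{O(K\log^2K)}$ |
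| worst $K$ for a given $m$ | $2^{2^{\Omega(m)}}$ | $2^{2^{O(m)}}$ |

# Chapter 2. Upper Bounds on the Order

## 2.1 Mathematical and Statistical Tools

### 2.1.1 Exponents and Sample Complexity

A *learner* chooses slates adaptively, receives one independent choice per query, and may stop and output a model. It is *$\epsilon$-correct at $\nu$* if, under $\nu$, the probability that it outputs a model at $W$-distance more than $\epsilon$ from $\nu$ is at most $1/3$.

**Proposition 2.1.**

(a) *Some learner is $\epsilon$-correct at every $K$-MNL and makes $O(\epsilon^{-2e})$ expected queries at each $K$-identifiable $\mu$, for every $e>e_K(\mu)$. The constant depends on $\mu,K,m,B,e$.*

(b) *If $W(\mu,\nu)>2\epsilon$, a learner that is $\epsilon$-correct at both $\mu$ and $\nu$ makes at least $1/(5Bm^2d(\mu,\nu)^2)$ expected queries at $\mu$.*

*Proof.* (a) In round $\ell\ge1$, query each slate $2^\ell$ times. Keep the $K$-MNL models whose choice probabilities are within $C_m\sqrt{\ell/2^\ell}$ of this round's frequencies. By Hoeffding's inequality, a suitable $C_m$ loses the truth with probability at most $4^{-\ell}$. Stop when the kept set is nonempty and has $W$-diameter at most $\epsilon$, and output a member. The error probability is at most $\sum_\ell4^{-\ell}=1/3$.

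Take $e_K(\mu)<e'<e$. If $\mu$ is kept, the diameter is $O((\ell/2^\ell)^{1/(2e')})$. So once $2^\ell\ge C\epsilon^{-2e}$, round $\ell$ stops with probability at least $1-4^{-\ell}$. This bounds the expectation.

(b) Every choice probability is at least $1/(Bm)$. Hence one query has Kullback–Leibler divergence at most $\chi^2\le Bm^2d(\mu,\nu)^2$. We may assume that the expected number of queries is finite. The event that the output is within $\epsilon$ of $\mu$ then has probability at least $2/3$ under $\mu$ and at most $1/3$ under $\nu$. The transcripts therefore have divergence at least $\frac13\ln2>\frac15$. The chain rule finishes the proof. □

### 2.1.2 Spanners and Repeated Items

**Lemma 2.1.** *A bounded subset of a finite-dimensional real space contains linearly independent vectors that express every member of the subset with coefficients in $[-2,2]$.*

*Proof.* In the span of the set, choose a basis from the set whose absolute determinant exceeds half the supremum. Apply Cramer's rule. □

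The next lemma lets us treat one item of a large universe as if it could be offered in several copies.

**Lemma 2.2.** *Let $a_1,\dots,a_m\in\mathbb R^N$ with $m>N^2$. There is an index $i$ such that, for every $j\ne i$, every polynomial $P$ of degree less than $N$ and every $t\in\{1,\dots,N\}$,*
$$|P(ta_i)|\le C_N\max_{T\subseteq[m]\setminus\{j\}}\Big|P\Big(\sum_{l\in T}a_l\Big)\Big|.$$

*Proof.* Choose disjoint index groups $G_1,\dots,G_N$ in turn, each by applying Lemma 2.1 to the vectors not yet chosen. Each group has at most $N$ members, so some index $i$ remains. Given $j$, discard one group, namely the one containing $j$ if there is one.

Let $\Delta_lP(\zeta)=P(\zeta+a_l)-P(\zeta)$. On polynomials of degree less than $N$ these operators commute, and any product of $N$ of them vanishes. If $l=i$, or $l$ lies in a group later than $G$, then $a_l=\sum_{g\in G}\beta_ga_g$ with $|\beta_g|\le2$. Therefore
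$$\Delta_l=\prod_{g\in G}(1+\Delta_g)^{\beta_g}-1. \tag{2.1}$$
The binomial series terminate, and their coefficients are bounded in terms of $N$.

Expand $(1+\Delta_i)^t$ and process the $N-1$ groups from last to first. When processing $G$, take each monomial with a repeated factor and replace one copy of that factor by (2.1). Every resulting monomial retains all its old indices and gains a new one. At the end, a monomial with a repeated factor has at least $N$ distinct indices, so it vanishes.

Thus $P(ta_i)=(1+\Delta_i)^tP(0)$ is a combination of terms $\prod_{l\in T}\Delta_lP(0)$ with $j\notin T$ and $|T|<N$. The total size of the coefficients is bounded in terms of $N$. Each term is a signed sum of values of $P$ at subset sums. □

### 2.1.3 An Effective Łojasiewicz Inequality

**Theorem 2.1** [Basu and Mohammad-Nezhad, 2024, Theorem 1 of the arXiv version]. *Let $A\subset\mathbb R^N$ be compact, and let $f,g:A\to\mathbb R$ be continuous with $f^{-1}(0)\subseteq g^{-1}(0)$. Suppose that $A$ and the graphs of $f$ and $g$ are defined by quantifier-free formulas in polynomials of degree at most $D$, where $D\ge2$. Then $|g|^e\le C|f|$ on $A$ for some $C$ and some $e\le(8D)^{2(N+7)}$.*

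## 2.2 Main Results

**Theorem 2.2.** *If $K\ge2$ and $m>4K^2$, then $\Lambda(K,m)=2$.*

*Proof.* Fix a $K$-MNL $\mu$. Constants may depend on $\mu,K,m,B$. Let $\nu$ be a $K$-MNL and put $\eta=d(\mu,\nu)$. Write $\nu-\mu=\sum_{k=1}^Nc_k\delta_{v_k}$ with $N=2K$.

Apply Lemma 2.2 to $a_l=(v_{1l},\dots,v_{Nl})$ to obtain an item $i$. For $j\ne i$ let
$$P(\zeta)=\sum_kc_kv_{kj}\prod_{k'\ne k}(v_{k'j}+\zeta_{k'}).$$
At $\sum_{l\in T}a_l$, this is a bounded multiple of $(\mathbb P_\nu-\mathbb P_\mu)(j\mid T\cup\{j\})$, so it is $O(\eta)$. Writing $\rho=v_j/v_i$, the lemma gives
$$\int\frac{\rho}{\rho+t}\,d(\nu-\mu)=O(\eta),\qquad t=1,\dots,2K.$$

Let $A_{ji}$ be the set of at most $K$ values that $\rho$ takes under $\mu$. The function
$$\prod_{a\in A_{ji}}(\rho-a)^2\Big/\prod_{t=1}^{2K}(\rho+t)$$
is a linear combination of $1$ and the functions $\rho/(\rho+t)$. Its $\mu$-integral is zero. Hence
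$$\int\operatorname{dist}(v_j/v_i,A_{ji})^2\,d\nu=O(\eta)\qquad\text{for all }j\neq i. \tag{2.2}$$

Let $F$ be the set of $v\in V_m$ for which some $i$ satisfies $v_j/v_i\in A_{ji}$ for all $j\ne i$. This set is finite, contains the support of $\mu$, and does not depend on $\nu$. For each $i$, the map $v\mapsto(v_j/v_i)_{j\ne i}$ is bi-Lipschitz onto a compact set. The points of $\prod_{j\ne i}A_{ji}$ outside that set are at positive distance from it. It follows that
$$\operatorname{dist}(v,F)\le C\max_{j\ne i}\operatorname{dist}(v_j/v_i,A_{ji}).$$
Move each atom of $\nu$ to a nearest point of $F$. By (2.2), the resulting $K$-MNL $\nu'$ satisfies $W(\nu,\nu')=O(\sqrt\eta)$, and so $d(\mu,\nu')=O(\sqrt\eta)$.

Now suppose that $\mu$ is $K$-identifiable. The $K$-MNL models supported on $F$ form finitely many simplices. For each simplex, the differences $\nu'-\mu$ generate a closed polyhedral cone, on which the seminorm $d$ vanishes only at zero. So $W(\mu,\nu')\le C\,d(\mu,\nu')$. This gives $W(\mu,\nu)=O(\sqrt\eta)$, and hence $e_K(\mu)\le2$.

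Finally, (2.2) with $\eta=0$ shows that every one-type model is $K$-identifiable. Take a type $v$ with $1<v_2<B$, and split it equally into two types with second weights $v_2\pm\xi$. Then $W=\xi$ and $d=O(\xi^2)$, so $e_K(\delta_v)\ge2$. □

**Theorem 2.3.** *With $\bar K=\min\{K,m2^m\}$,*
$$\Lambda(K,m)\le(8\bar K+8)^{2(\bar K(m+1)+7)}.$$

*Proof.* Fix a $K$-identifiable $\mu$. Parameterize $K$-MNL models $\nu$ by their mixture weights and types in $\mathbb R^{K(m+1)}$. After clearing denominators, the graph of $f=d(\mu,\cdot)$ is defined in degree $K+1$.

The function $g=W(\mu,\cdot)$ is a minimum over the feasible bases of a transportation problem. The flows are affine in the mixture weights, and the costs are piecewise affine in the types. So the graph of $g$ is defined in degree 2. Theorem 2.1 gives the bound with $K$ in place of $\bar K$.

Suppose $K>\bar K$. By Carathéodory's theorem, any model can be replaced by a $\bar K$-MNL with the same $m2^{m-1}$ choice probabilities and the same integral of one further continuous function. In particular, $\mu$ is $\bar K$-identifiable. Given $\nu$, take the further function to be a 1-Lipschitz function attaining $W(\mu,\nu)$ in the dual formula. The replacement of $\nu$ preserves $d(\mu,\nu)$ and does not decrease $W(\mu,\nu)$. Thus $e_K(\mu)\le e_{\bar K}(\mu)$. □

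# Chapter 3. Identifiable Models of Very High Order

We begin with the main theorem.

**Theorem 3.1.** *For every $B>1$ there are constants $C_1,m_1$ with the following property. Let $m\ge m_1$, let $n=2\lfloor m/200\rfloor$, and let $L$ be a power of two with $2\le L\le2^n$. Then there are $K_0\le C_1mL$ and models $\mu_\xi$ on $V_m$, for $0\le\xi\le\frac1{12}$, such that:*

1. *Each $\mu_\xi$ has exactly $K_0$ types, all of mass at least $1/(100K_0^2)$.*
2. *$W(\mu_0,\mu_\xi)\ge\xi/(C_1K_0^2)$, while $d(\mu_0,\mu_\xi)\le(3\xi)^{n^{L-1}}$.*
3. *No other model on $V_m$, with any number of types, has the choice probabilities of $\mu_0$.*
4. *$\mu_\xi$ is $K_0$-identifiable for all sufficiently small $\xi$.*

*In particular, $\Lambda(K,m)\ge n^{L-1}$ for every $K\ge C_1mL$.*

The model has $L$ moving types, one on each of $L$ parallel lines. Only $\log_2L$ items are needed to label the lines. All other types stay in place, and their masses adjust to hide the motion. A displacement $s$ on one line can be hidden at the price of a displacement of order $s^n$ on the preceding line. The only visible effect is the one left over on the first line.

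## 3.1 Problem Formulation

Throughout, $m$ is sufficiently large in terms of $B$. Choose an integer $M$ with $b:=M(B-1)\ge7$. Multiply all item weights by $M$, so that they lie in $[M,M+b]$. Put $r=\log_2L$ and $G=20000(M+3)$. The items are of two kinds.

- There are $1+G+r$ *active* items. Active item $j$ has weight $M+z_j$, where $z=(x,y_1,\dots,y_G,u_1,\dots,u_r)$. We call $u$ the *address*.
- The rest are *reference* items. One is heavy, of weight $M+b$. There are $M-1$ medium items of weight $M+1$. The remaining $D\ge0.97m$ items are light, of weight $M$.

Let $V^\circ\cong[0,b]^{1+G+r}$ be the set of types with these reference weights. An address in $\{0,3\}^r$ is a *vertex*. The two integer points inside an edge of this cube are its *inner points*.

### 3.1.1 Observable Functions

A function on $V^\circ$ is *observable* if it is a linear combination of single-type choice probabilities. Set
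$$s_0=M\lfloor m/2\rfloor,\qquad Q(t)=\prod_{j=0}^{n+r+1}(t+s_0+3j),\qquad H=\{P/Q:\deg P\le n\}.$$
We use two properties of $H$ on $[0,\infty)$. It interpolates arbitrary values at $n+1$ points. For any set of at most $n/2$ points, it also contains a nonnegative function vanishing exactly on that set.

Write $z(S)=\sum_{j\in S}z_j$.

**Lemma 3.1.** *Let $h\in H$, and let $S$ be a possibly empty set of active items.*

(a) *The functions $h(z(S))$ and $z_jh(z(S))$, for $j\in S$, are observable.*

*Suppose now that $S$ contains no address item.*

(b) *For each vertex $a$, each function in (a) multiplied by $\mathbf 1[u=a]$ agrees with an observable function wherever $u$ is a vertex.*

(c) *Fix an edge in direction $\ell$. Some observable function takes the value $h(z(S))+2h(z(S)+1)$ at its inner point $u_\ell=1$, the value $2h(z(S)+1)+h(z(S)+2)$ at its inner point $u_\ell=2$, and the value $0$ at all vertices and all other inner points.*

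*Proof.* Every integer in $[M^2,MD]$ is the total weight of a set of light and medium items that includes a light item. For every integer $s\in[s_0-1,\,s_0+3(n+r+1)]$, the number $s-M|S|$ lies in this range. Offering $S$ together with the corresponding reference items shows that
$$\frac1{z(S)+s}\quad\text{and}\quad\frac{z_j}{z(S)+s}\ \ (j\in S)\qquad\text{are observable.} \tag{3.1}$$
Partial fractions give (a).

Let $E^ag(t)=g(t+a)$. For $0\le j\le n$, the functions $(E^3-1)^{r+1}(t+s_0+3j)^{-1}$ are nonzero multiples of $\prod_{i=j}^{j+r+1}(t+s_0+3i)^{-1}$. They form a basis of $H$. So $h=(E^3-1)^{r+1}g_0$, where $g_0$ is a combination of these $n+1$ functions $(t+s_0+3j)^{-1}$.

For (b), apply
$$\prod_{l=1}^r(E^{u_l}-E^{3-a_l})$$
to $(E^3-1)g_0$ and evaluate at $z(S)$. Expanding the product and using (3.1) shows that the result is observable, and remains so after multiplication by $z_j$. It equals $\pm h(z(S))$ at $u=a$ and vanishes at the other vertices.

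For (c), let
$$\chi(k)=3E^3(E^k-1)-kE^k(E^3-1).$$
Then $\chi(0)=\chi(3)=0$, and
$$\chi(1)=E(E-1)^2(1+2E),\qquad \chi(2)=E(E-1)^2(2E+E^2).$$
Let $a$ be an endpoint of the edge. Apply $\chi(u_\ell)\prod_{l\ne\ell}(E^{u_l}-E^{3-a_l})$ to $E^{-1}(E^2+E+1)^2g_0$ and evaluate at $z(S)$. The result is observable by (3.1), and has the stated values up to an overall sign. □

### 3.1.2 Invisible Measures

The *data vector* of a signed measure lists its integrals of all single-type choice probabilities. The measure is *invisible* if this vector is zero.

**Lemma 3.2.** *Consider a finitely supported signed measure on which only two coordinates $(x,y)$ vary. Suppose that it has zero mass on every horizontal and every vertical line. Suppose also that it has zero mass and zero $y$-moment on every line $x+y=\mathrm{const}$. Then it is invisible.*

*Proof.* If a slate omits one of the two items, each choice probability depends on at most one coordinate. If it contains both, each choice probability has the form $f(x+y)+y\,g(x+y)$. □

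## 3.2 The Construction

List the vertices along a Hamiltonian path of the cube. *Line $i$* consists of the types at the $i$-th vertex with all $y_\gamma=0$ and $x\in[0,b]$. For a measure $\sigma$ on a line, write $\sigma(f)=\int f(x)\,d\sigma$.

Let $\omega(t)=Q(4)/Q(t)$. It is decreasing, and $0.8\le\omega\le1.25$ on $[1,7]$, because there $|\ln\omega|\le3(n+r+2)/s_0\le0.13$. Put $\varphi(t)=(t-4)^n\omega(t)$. By continuity, choose $q\in(3,4)$ with $\varphi(q)=\varphi(q+1)$.

### 3.2.1 Wires

Consider the polynomial
$$\begin{aligned}F_0&=(1-X)(1-Y)(X-Y)^2\\&=(1-X)\big[X^2-X(2+X)Y+(1+2X)Y^2-Y^3\big].\end{aligned} \tag{3.2}$$
Place the coefficient of $X^jY^k$ at the point $(x_0+j,k)$. The factorization shows that this measure satisfies Lemma 3.2.

Suppose that the path changes $u_\ell$ between lines $i$ and $i+1$. The *wire* $R_i$ lies in the $(x,u_\ell)$-plane through these lines.

- If $u_\ell$ falls from 3 to 0, take $F_0$ with $x_0=q$.
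- If $u_\ell$ rises from 0 to 3, take $-F_0$ with $x_0=q-2$.

In both cases, the part of $R_i$ on line $i$ is $O=\delta_{q+1}-\delta_q$. Its part on line $i+1$ is, respectively,
$$I_i=\delta_{q+2}-\delta_{q+3}\qquad\text{or}\qquad I_i=\delta_{q-2}-\delta_{q-1}.$$
Its other six atoms have inner points as addresses. We also set $I_0=\delta_{q+2}-\delta_{q+3}$ on line 1, although there is no wire $R_0$.

### 3.2.2 Test Functions

The atoms of any $I_i$ are at distances $s$ and $s+1$ from 4, where $1<s<2$. Hence
$$|I_i(\varphi)|\ge0.8\cdot1.5^n-1.25\ge100,\qquad |I_i((t-4)\omega)|\le7.$$
For $i<L$, put
$$x_i^*=4,\qquad\varphi_i=\varphi,\qquad\psi_i=(t-4)\omega-\eta_i\varphi,$$
where $\eta_i$ is chosen so that $I_{i-1}(\psi_i)=0$. Then $|\eta_i|\le0.07$, and
$$O(\varphi_i)=0,\qquad 0.8\le O(\psi_i)\le1.25,\qquad \psi_i(4+s)/s\ge0.7\ \ (0<|s|\le1). \tag{3.3}$$

For the last line put $x_L^*=b$, $\varphi_L=(b-t)\omega$ and $\psi_L=0$. The function $\varphi_L$ is strictly decreasing on $[0,b]$, and $I_{L-1}(\varphi_L)\ge0.8$.

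For every $i$, both $\varphi_i$ and $\psi_i$ lie in $H$ and vanish at $x_i^*$. Moreover $\varphi_i>0$ elsewhere on $[0,b]$.

### 3.2.3 Circuits

Let $\mathcal C_i$ be the set of signed measures on line $i$ that

- have between 2 and 11 atoms, all in $[1,b]$, and total variation norm at most 5;
- annihilate $1$, $\varphi_i$ and $\psi_i$;
- give nonzero mass to every nonempty proper subset of their atoms.

Apply Lemma 2.1 to the data vectors of $\bigcup_i\mathcal C_i$, and let $\mathcal B$ be a set of measures representing the selected vectors. On one line, all choice probabilities are spanned by $1$ and functions $1/(x+s)$, where $s$ or $s-b$ is an integer in $[1,(M+3)m]$. So each line carries at most $2(M+3)m$ members of $\mathcal B$.

**Lemma 3.3.** *Let $c$ be a signed measure on line $i$ with at most six atoms, all in $[1,b]$, and norm at most 4. If $c$ annihilates $1,\varphi_i,\psi_i$, then its data vector is a combination of those of $\mathcal B$ with coefficients in $[-4,4]$.*

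*Proof.* Choose five points of $[1,b]$ such that no nonconstant function in $\operatorname{span}(1,\varphi_i,\psi_i)$ takes the same value at three of them. For $i<L$, generic points work, since the three functions are analytic and linearly independent. For $i=L$, any five points work.

Add these points to the support of $c$ to get a set $A$. The indicator of a nonempty proper subset of $A$ is constant on three of the five points, so it is not the restriction of a function in the span. Consequently, no such subset has identically zero mass on the space of measures on $A$ that annihilate the span. For a small generic $c'$ in this space, both $c/2+c'$ and $c/2-c'$ lie in $\mathcal C_i$. Their sum is $c$. □

Assign each $c\in\mathcal B$ to one of the coordinates $y_\gamma$, with at most $n/88$ measures from any one line assigned to the same coordinate. The choice of $G$ allows this.

Let $\mathbb F$ be the field generated by the positions and masses of all members of $\mathcal B$. For each $c$, choose $\theta_c\in(6,7)$ and $\tau_c\in(\frac12,1)$, all algebraically independent over $\mathbb F$. Writing $c=\sum_{j=1}^kc_j\delta_{p_j}$ and $\tau=\tau_c$, set
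$$\alpha_j=(\theta_c+c_1+\dots+c_{j-1})^{-1}\in(\tfrac1{12},1).$$
Then $\alpha_{k+1}=\alpha_1$ and $\alpha_{j+1}^{-1}-\alpha_j^{-1}=c_j$. We read indices cyclically.

The $k$ partial sums defining $\alpha_1,\dots,\alpha_k$ are distinct. By uniqueness of partial fractions, the number $1$ and all the $\alpha$'s and $\tau$'s, over all $c\in\mathcal B$, are linearly independent over $\mathbb F$.

In the $(x,y_\gamma)$-plane through the line of $c$, define the *circuit*
$$R_c=\sum_{j=1}^k\sum_{e=0}^1(-1)^e\Big[c_j\delta_{(p_j,\,e\tau)}+\alpha_j^{-1}\delta_{(p_j-\alpha_j,\ \alpha_j+e\tau)}-\alpha_{j+1}^{-1}\delta_{(p_j-\alpha_{j+1},\ \alpha_{j+1}+e\tau)}\Big]. \tag{3.4}$$
Each bracket lies on a line $x+y=\mathrm{const}$ and has zero mass and zero $y$-moment. Vertical sums cancel between $e=0$ and $e=1$. Horizontal sums cancel around the cycle, using $\sum_jc_j=0$. So $R_c$ is invisible by Lemma 3.2.

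The part of $R_c$ on the line is $c$. We call the five points with $y>0$ in the $j$-th summand its *$j$-th cell*.

### 3.2.4 The Model

The atoms of the wires and circuits that are off the lines are called *auxiliary points*. We write $R^\circ$ for the part of a wire or circuit $R$ on them. Let $Z$ be the union of the lines and the auxiliary points.

The model $\mu_0$ puts mass $w$ at $x_i^*$ on each line $i$, and mass $100Lw$ at each auxiliary point. Here $w$ normalizes the total mass to 1. The number of types satisfies
$$K_0\le7L+110(M+3)mL,$$
and $w\ge1/(100K_0^2)$.

## 3.3 Identifiability

The following proposition describes all models that can imitate a model on $Z$. Subscripts on $\mu$ and $\nu$ in this section denote restriction to a line.

**Proposition 3.1.** *Let $\mu$ be a model supported on $Z$, and let $\nu$ be any model on $V_m$ with $d(\mu,\nu)=0$. Then $\nu$ is supported on $Z$. There are numbers $k_i$, with $k_0=k_L=0$, such that*
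$$\nu_i(f)-\mu_i(f)=k_{i-1}I_{i-1}(f)+k_iO(f)\qquad\text{for }f\in\{1,\varphi_i,\psi_i\},\ \ 1\le i\le L. \tag{3.5}$$
*If all $k_i$ vanish and $\nu_i=\mu_i$ for all $i$, then $\nu=\mu$.*

*Proof.* We repeatedly use one fact. If a nonnegative function has the same integral under both models and vanishes $\mu$-almost surely, then it vanishes $\nu$-almost surely.

**Step 1: reference items.** Under $\mu$, a light item beats the heavy item with probability $1/(1+B)$. This is the least value possible on $V_m$. So under $\nu$, the light items have weight $M$ and the heavy item has weight $MB$ almost surely.

If $v$ is the weight of a medium item, its comparisons with a light item and with the heavy item determine the integral of
$$\frac{(v-M-1)^2}{(v+M)(v+MB)}.$$
Thus $v=M+1$ almost surely, and $\nu$ is supported on $V^\circ$.

**Step 2: addresses.** By Lemma 3.1(a), each $u_l$ lies in $\{0,1,2,3\}$ almost surely. For $l\ne l'$, let $F(X,Y)$ be the generating polynomial of $(u_l,u_{l'})$ under $\nu-\mu$. Lemma 3.1(a) and interpolation give
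$$F(X,1)=F(1,Y)=F(X,X)=(\partial_XF)(X,X)=0.$$
So $F_0$ divides $F$, and comparing degrees shows that the quotient is constant.

The coefficients of $XY$ and $X^2Y$ in $F_0$ have opposite signs. In $F$ both are nonnegative, because $\mu$ has no mass at the corresponding points. Hence $F=0$. Under $\nu$, the address is therefore a vertex or an inner point.

The function $h=1/Q$ is strictly decreasing and strictly convex on $[0,\infty)$. For $\gamma\ne\gamma'$, the observable function
$$h(y_\gamma+y_{\gamma'})-h(y_\gamma)-h(y_{\gamma'})+h(0)$$
is nonnegative and vanishes exactly when $y_\gamma y_{\gamma'}=0$. So at most one $y_\gamma$ is positive. Next, subtract the function of Lemma 3.1(c) for $S=\{y_\gamma\}$ from the one for $S=\emptyset$. This shows that all $y_\gamma$ vanish at inner points.

**Step 3: wires.** Lemma 3.1(c) with $h=1/Q$ excludes the inner points of edges off the path.

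For an edge on the path, use $S=\{x\}$ and a nonnegative $h$ with zero set $x_0+\{1,2,3,4\}$. This confines $x-x_0$ to $\{1,2,3\}$ at $u_\ell=1$, and to $\{0,1,2\}$ at $u_\ell=2$. These are the six auxiliary points of the wire.

Let $f_1(X)$ and $f_2(X)$ be the generating polynomials of $x-x_0$ under $\nu-\mu$ at the two inner points. Lemma 3.1(c) and interpolation, with $S=\{x\}$ and with $S=\emptyset$, give
$$(1+2X)f_1+X(2+X)f_2=0,\qquad f_2(1)=0.$$
Since $\deg f_2\le2$, it is a multiple of $(1-X)(1+2X)$. By (3.2), $\nu-\mu$ agrees on these six points with a multiple $k_iR_i$ of the wire.

The measure $\nu-\mu-\sum_ik_iR_i$ is invisible and has only vertices as addresses. It agrees with $\nu-\mu$ wherever some $y_\gamma>0$.

**Step 4: circuits.** Fix a vertex $a$ and a coordinate $y=y_\gamma$. The functions
$$y\,h(y),\qquad y\,h(x+y),\qquad h(x)-h(x+y)\qquad(h\in H) \tag{3.6}$$
vanish at $y=0$. By Step 3 and Lemma 3.1(b), they integrate to zero against the restriction of $\nu-\mu$ to $\{u=a,\ y>0\}$.

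Consider the auxiliary points in this plane. Call their $y$-values *heights*, and call their $x$-values and $(x+y)$-values *nodes*. One circuit contributes at most 23 heights and 44 nodes. So there are at most $n/2$ of each.

Use nonnegative functions $h$ with these zero sets in (3.6), from left to right. We find that, $\nu$-almost surely on this set, $y$ is a height, $x+y$ is a node, and $x$ is a node.

Nodes have the form $p$, $p-\alpha$ or $p+\tau$ with $p\in\mathbb F$. Heights have the form $\alpha$, $\tau$ or $\alpha+\tau$. By linear independence over $\mathbb F$, the pair $(x,x+y)$ must be
$$(p-\alpha,\,p),\qquad(p,\,p+\tau)\qquad\text{or}\qquad(p-\alpha,\,p+\tau),$$
where in the last case $\alpha$ and $\tau$ belong to the same circuit. A node of the form $p-\alpha$ or $p+\tau$ belongs to exactly one cell. Hence $(x,y)$ is an auxiliary point of that cell.

Interpolation in (3.6) now gives three families of equations for $\nu-\mu$ on these points:

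- (i) the mass at each height is zero;
- (ii) the $y$-moment on $x+y=s$ is zero, for each node $s$;
- (iii) the masses on $x=s$ and on $x+y=s$ are equal, for each node $s$.

In cell $j$ of a circuit, let $f,f',g$ be the masses at heights $\alpha_j+\tau$, $\alpha_{j+1}+\tau$ and $\tau$. By (iii) at $p_j-\alpha_j$ and $p_j-\alpha_{j+1}$, the other two masses are $-f$ and $-f'$. By (ii) and (iii) at $p_j+\tau$,
$$f+f'+g=0,\qquad\alpha_jf+\alpha_{j+1}f'=0.$$
So the five masses are a multiple of their coefficients in (3.4). By (i) at height $\alpha_j$, cells $j-1$ and $j$ have the same multiplier. Thus $\nu-\mu$ agrees with some $\lambda_cR_c$ on the auxiliary points of each circuit.

**Step 5: lines.** We have shown that $\nu$ is supported on $Z$. The measure
$$\nu-\mu-\sum_ik_iR_i-\sum_c\lambda_cR_c$$
is invisible and supported on the lines. By Lemma 3.1(b) with $S=\emptyset$ and $S=\{x\}$, its restriction to each line annihilates $1$ and $H$. The members of $\mathcal B$ on line $i$ annihilate $1,\varphi_i,\psi_i$, so (3.5) follows.

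Under the final hypothesis, $\nu-\mu=\sum_c\lambda_cR_c^\circ$. This has the same data vector as $-\sum_c\lambda_cc$. The data vectors of $\mathcal B$ are linearly independent, so every $\lambda_c$ is zero. □

## 3.4 Proof of the Main Theorem

**The perturbed models (parts 1 and 2).** Set $x_L=b-\xi$ and $\kappa_L=0$. Going down from $i=L$, we solve
$$\varphi_i(x_i)=\kappa_{i-1}I_{i-1}(\varphi_i),\qquad\psi_i(x_i)=\kappa_iO(\psi_i). \tag{3.7}$$
For $i=L$, the first equation defines $\kappa_{L-1}$, and $2|\kappa_{L-1}|\le3\xi$.

Suppose $i<L$ and $2|\kappa_i|\le1$. By (3.3) and continuity, the second equation has a solution with $|x_i-4|\le2|\kappa_i|$. The first equation then defines $\kappa_{i-1}$, and
$$2|\kappa_{i-1}|\le\tfrac{2.5}{100}\,|x_i-4|^n\le(2|\kappa_i|)^n.$$
It follows that
$$2|\kappa_0|\le(3\xi)^{n^{L-1}}. \tag{3.8}$$
If $\xi>0$, then $x_i\ne x_i^*$ and $\kappa_{i-1}\ne0$ for every $i$.

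By (3.7), the measure
$$c^{(i)}=\delta_{x_i}-\delta_{x_i^*}-\kappa_{i-1}I_{i-1}-\kappa_iO$$
on line $i$ satisfies the hypotheses of Lemma 3.3. Hence $\sum_ic^{(i)}$ has the same data vector as some $\sum_{c\in\mathcal B}\lambda_cc$ with $|\lambda_c|\le4L$. Define
$$\mu_\xi=\mu_0+w\Big[\sum_{i=1}^L(\delta_{x_i}-\delta_{x_i^*})+\sum_{i=1}^{L-1}\kappa_iR_i^\circ+\sum_{c\in\mathcal B}\lambda_cR_c^\circ\Big],$$
where the $i$-th term of the first sum lies on line $i$.

The bracket has total mass zero. All coefficients of wires and circuits are at most 12 in absolute value, so an auxiliary mass changes by at most $48Lw$. This proves part 1.

Wires and circuits are invisible. So $R_i^\circ$ has the data vector of $-O-I_i$, and $R_c^\circ$ has the data vector of $-c$. Substituting, everything in $\mu_\xi-\mu_0$ cancels except $w\kappa_0I_0$. Thus $d(\mu_0,\mu_\xi)\le|\kappa_0|$, and (3.8) applies.

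In the scaled coordinates, the moved atom on line $L$ is at distance at least $\min\{\xi,\frac1{12}\}=\xi$ from every atom of $\mu_0$. Hence $W(\mu_0,\mu_\xi)\ge w\xi/M$. This proves part 2.

**Identifiability of $\mu_0$ (part 3).** Let $d(\mu_0,\nu)=0$, and apply Proposition 3.1. Taking $f=1$ in (3.5) shows that each $\nu_i$ has mass $w$.

Suppose $k_{i-1}=0$, which holds for $i=1$. Then (3.5) gives $\nu_i(\varphi_i)=0$, so $\nu_i=w\delta_{x_i^*}$. For $i<L$, taking $f=\psi_i$ now gives $k_i=0$. By induction and the last assertion of the proposition, $\nu=\mu_0$.

**Identifiability of $\mu_\xi$ (part 4).** Let $\xi>0$, and let $\nu$ be a $K_0$-MNL with $d(\mu_\xi,\nu)=0$. By parts 2 and 3 and compactness, $W(\mu_0,\nu)\to0$ as $\xi\to0$, uniformly over such $\nu$.

By Proposition 3.1, $\nu$ is supported on $Z$ and has mass $w$ on each line. The auxiliary points are isolated in $Z$, so for small $\xi$ each has positive mass under $\nu$. This leaves exactly one atom $x_i'$ on each line, and $x_i'$ is close to $x_i^*$.

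Put $\kappa_i'=\kappa_i+k_i/w$. By (3.5), the primed quantities also satisfy (3.7), and $\kappa_0'=\kappa_0$.

Suppose that $i<L$ and $\kappa_{i-1}'=\kappa_{i-1}$. Then $\varphi(x_i')=\varphi(x_i)>0$. Since $\varphi_{i+1}\ge0$, equation (3.7) on line $i+1$ gives $\kappa_i'\kappa_i\ge0$. By (3.3) and (3.7), $x_i'$ and $x_i$ therefore lie on the same side of 4. Near 4, $\varphi$ is strictly monotone on each side. So $x_i'=x_i$, and then $\kappa_i'=\kappa_i$.

Finally, $\varphi_L$ is injective, so $x_L'=x_L$. Proposition 3.1 gives $\nu=\mu_\xi$.

The bound on $\Lambda$ follows from parts 2 and 3 by letting $\xi\to0$. □

## 3.5 Sample Complexity

**Corollary 3.1.** *Fix $B>1$.*

(a) *$\sup_K\Lambda(K,m)=2^{2^{\Theta(m)}}$ as $m\to\infty$.*

(b) *For large $K$ and $m=\lceil200\log_2K\rceil$,*
$$\Omega\Big(\frac{K\log\log K}{\log K}\Big)\le\log\Lambda(K,m)\le O(K\log^2K).$$

(c) *For $K,m$ as in (b), there are a $K$-identifiable model $\mu_0$ and a number $e=2^{\Omega(K\log\log K/\log K)}$ with the following property. For every $\epsilon\le1/(CK^2)$, any learner that is $\epsilon$-correct at all $K$-MNL models makes at least $(CK^2\epsilon)^{-e}$ expected queries at $\mu_0$. Here $C$ depends only on $B$.*

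*Proof.* The upper bounds are Theorem 2.3. For (a), take $L=2^n$ in Theorem 3.1. For (b), take the largest power of two $L\le K/(C_1m)$. This is allowed because $2^n\ge K$.

For (c), use the same $L$, and put $C=36C_1$ and $\xi=3C_1K_0^2\epsilon\le\frac1{12}$. Then $W(\mu_0,\mu_\xi)\ge3\epsilon$. With $e=2n^{L-1}$, Proposition 2.1(b) gives at least
$$\frac{(9C_1K^2\epsilon)^{-e}}{5Bm^2}\ge(CK^2\epsilon)^{-e}$$
expected queries. □

The bound in (c) is already $2^{2^{K^{1-o(1)}}}$ at the inverse-polynomial accuracy $\epsilon=1/(2CK^2)$. By part 4 of Theorem 3.1, for sufficiently small $\epsilon$ it also applies to learners that are required to be correct only at $K_0$-identifiable models.

# Chapter 4. Conclusion

For identifiable MMNL models with bounded weight ratios, the polynomial supplied by real algebraic geometry can be replaced by one of order 4 once $m>4K^2$, with a constant that depends on the model. For $K\ge2$ this order is optimal. Without a condition on $m$, no bound of the form $(1/\epsilon)^{\mathrm{poly}(K)}$ holds, even if the constant may depend on the model.

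Two questions remain open. First, Theorem 3.1 gives unbounded orders once $K$ exceeds a constant multiple of $m$, while Theorem 2.2 needs $K<\sqrt m/2$. We do not know where the transition lies. Second, our hard models attain the ratio $B$, and the proof of their identifiability uses this. We do not know whether equally large orders occur for models that are identifiable among mixtures with unrestricted positive weights.
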